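\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bcap}{b^{\mathrm{cap}}}
\newcommand{\bpol}{b^{\mathrm{pol}}}

\title{A Short Proof of the Poisson Approximation\\ for a Controlled Hawkes Growth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakhanda and Ricalde-Guerrero study a growth model with pollution in which disasters arrive according to a subcritical marked Hawkes process. Their main theorem states that the model and its Poisson counterpart are well posed under Lipschitz, growth and positivity conditions. Under moment and verification hypotheses, with an explicit Poisson value function, it also states that the two value functions differ by $O(\eta)$ when the excitation is scaled by $\eta$. We give a short, self-contained proof that derives no moment estimate for the state. Well-posedness follows from a pathwise bound on pollution and a count of the disasters. The approximation follows by subtracting a quadratic term from the Poisson value function and completing a square. The proof also shows that the Hawkes value never exceeds the Poisson value.
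\end{abstract}

\section{Introduction}

Environmental disasters destroy capital, become more likely as pollution accumulates, and tend to come in clusters. A growth model with a pollution-dependent Poisson rate, such as that of \cite{SRG25}, captures the first two features and can be solved explicitly. Clustering calls for a Hawkes process, whose memory adds a state variable to the control problem. One then wants to know how accurate the Poisson solution remains when clustering is weak.

Sakhanda and Ricalde-Guerrero answer this question in \cite[Theorem~4.3]{SRG}. Both controlled systems are well posed and, under the hypotheses listed in \cite[Theorem~5.10]{SRG}, their values differ by at most a constant times the excitation scale $\eta$. Their proof of well-posedness uses truncated jump equations, maximal $L^2$ estimates for the three state variables, and the Burkholder--Davis--Gundy and Gronwall inequalities. For the approximation, they prove a discounted $L^2$ estimate for the excitation, deduce a weighted estimate that is uniform over all controls, and insert it into a verification argument.

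We prove the same theorem without these estimates. Two observations replace them.
\begin{enumerate}
\item Once pollution is divided by a geometric Brownian motion, the dynamics between disasters form an ordinary differential equation of linear growth. Disasters only lower capital. Pollution therefore stays below an explicit process that can be written down before the system is solved.
\item The Poisson value function $v$ is a supersolution of the Hawkes Hamilton--Jacobi--Bellman (HJB) equation. If $y$ denotes the excitation, then $w=v-Ay^2/(2\eta)$, for a suitable $A>0$, is a subsolution up to an error of order $\eta$ that does not involve $y$. Since $w\le v$, verification requires no integrability of the excitation process.
\end{enumerate}

The tools are classical. Building a solution one jump at a time is known as interlacing \cite{IW}, and we apply it to the Poisson embedding of \cite{BM}. Our count of the disasters is the argument of Costa, Graham, Marsalle and Tran \cite[proof of Proposition~2.1]{CGMT}, with an additional stopping time. Li, Wang and Xi \cite[Propositions~2.1 and~2.7]{LWX} use interlacing for controlled Hawkes jump-diffusions whose intensity does not depend on the controlled state. The first observation is what handles that dependence here; for a related use of domination, see \cite{MPP}. Our change of variable is the linear case of the Doss--Sussmann transformation \cite{Doss,Sussmann}. The function $w$ is a perturbed test function in the spirit of \cite{Kushner}, and Fouque, Hu and Sircar \cite{FHS} bound approximation errors by sub- and supersolutions, pairing the subsolution with the unperturbed strategy. From \cite{SRG} we keep the comparison of the two generators, the use of the Poisson feedback, and the computation of the drift of the squared excitation. None of the results of \cite{SRG,SRG25} is used in the proof.

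Section~2 describes the model and Section~3 recalls three standard facts. Section~4 states the assumptions and the theorem. The whole proof is in Section~5.

\section{Modelling framework}

Let $(\Z,\mathfrak Z,\nu)$ be a probability space of marks. Let $W$ be a Brownian motion, and let $M$ be an independent Poisson random measure on $\mathbb R_{\ge0}\times\Z\times\mathbb R_{\ge0}$ with intensity $dt\,\nu(d\zeta)\,dr$. We write $\mathbb F=(\mathcal F_t)$ for their augmented natural filtration, and we fix $b,\sigma,\rho>0$.

The state $X=(K,P,Y)$ consists of capital, pollution and excitation. It takes values in $\mathcal S_H:=\mathcal S_P\times[0,\infty)$, where $\mathcal S_P:=(0,\infty)^2$. The control $\alpha=(C,\theta)$ consists of consumption and abatement, and takes values in a set $\mathfrak a\subseteq[0,\infty)\times[0,1]$. For $\eta\ge0$ and $X_0=(k,p,y)\in\mathcal S_H$, the dynamics are
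\begin{equation}\label{eq:system}
\begin{aligned}
dK_t&=\bcap(K_t,P_t,\alpha_t)\,dt-\int_\Z\bigl(1-\omega(K_{t-},P_t,\zeta)\bigr)K_{t-}\,N(dt,d\zeta),\\
dP_t&=\bpol(K_t,P_t,\alpha_t)\,dt+\sigma P_t\,dW_t,\\
dY_t&=-bY_t\,dt+\eta\int_\Z a(\zeta)\,N(dt,d\zeta),
\end{aligned}
\end{equation}
where the disasters are the atoms of
\begin{equation}\label{eq:thinning}
N(dt,d\zeta):=\int_0^\infty\mathbf 1_{\{r\le\lambda_t\}}\,M(dt,d\zeta,dr),
\qquad \lambda_t:=\mu(P_t)+Y_{t-}.
\end{equation}
Thus $\mu$ is the baseline rate and $\omega$ is the fraction of capital that survives a disaster. A \emph{strong solution} is an adapted process, c\`adl\`ag in $\mathcal S_H$, that satisfies \eqref{eq:system}--\eqref{eq:thinning}. The unscaled Hawkes model is the case $\eta=1$. The Poisson model is the case $\eta=y=0$, in which $Y\equiv0$. By the \emph{jump-free system} we mean the first two equations of \eqref{eq:system} with the integral against $N$ removed.

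\section{Preliminaries}

\subsection{Notation}

Put $N_t:=N((0,t]\times\Z)$ and $\bar a_i:=\int_\Z a^i\,d\nu$ for $i=1,2$. For an action $u\in\mathfrak a$, the generator of \eqref{eq:system} is
\begin{align*}
\mathcal L^u_\eta\varphi:={}&\bcap(k,p,u)\varphi_k+\bpol(k,p,u)\varphi_p+\tfrac12\sigma^2p^2\varphi_{pp}-by\varphi_y\\
&+\bigl(\mu(p)+y\bigr)\int_\Z\Bigl[\varphi\bigl(\omega(k,p,\zeta)k,\,p,\,y+\eta a(\zeta)\bigr)-\varphi(k,p,y)\Bigr]\nu(d\zeta).
\end{align*}
The Poisson generator $\mathcal L_P^u$ acts on functions of $(k,p)$ by the same formula with $y=0$.

\subsection{Standard facts}

\emph{Carath\'eodory's theorem} \cite[Section~I.5]{Hale}. Let $O\subseteq\mathbb R^d$ be open and let $f(t,\xi)$ be measurable in $t$. Suppose that, on each compact subset of $O$, the map $f(t,\cdot)$ is bounded and Lipschitz with constants that are locally integrable in $t$. Then $\xi'=f(t,\xi)$ has a unique maximal absolutely continuous solution from each initial condition. If its lifetime is finite, it leaves every compact subset of $O$. Up to its exit from a compact set, the solution is a limit of Picard iterates. Hence it is adapted when $f$ is progressively measurable and the solution starts at a stopping time $S$ from an $\mathcal F_S$-measurable point.

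\smallskip\noindent
\emph{The compensation formula} \cite[Chapter~II]{IW}. For predictable $h\ge0$, one has $\E\int h\,dM=\E\int h\,dt\,\nu(d\zeta)\,dr$. In particular, the measure $N$ in \eqref{eq:thinning} has compensator $\lambda_t\,\nu(d\zeta)\,dt$.

\smallskip\noindent
\emph{It\^o's formula} \cite[Chapter~II]{IW}. Let $X$ be a strong solution and let $\varphi\in C^2(\mathcal S_H)$. Suppose that the $\nu$-integral of the absolute value of the square bracket in $\mathcal L_\eta^u\varphi$ is locally bounded on $\mathcal S_H$. Then
\begin{equation}\label{eq:ito}
R^\varphi_t:=e^{-\rho t}\varphi(X_t)-\varphi(X_0)-\int_0^te^{-\rho s}(\mathcal L_\eta^{\alpha_s}\varphi-\rho\varphi)(X_s)\,ds
\end{equation}
is a local martingale.

\section{Controlled Hawkes model and main result}

\begin{definition}[Admissible controls]
A control $\alpha$ is \emph{admissible} if it is predictable, takes values in $\mathfrak a$, and satisfies $\E\int_0^\infty\|\alpha_t\|^2\,dt<\infty$.
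\end{definition}

\begin{assumptions}[Dynamics]\label{ass:dyn}
All coefficients are measurable, and the following conditions hold.
\begin{enumerate}
\item[(A1)] \textbf{Disasters.} We have $0<\omega\le1$, $a\ge0$, $\bar a_2<\infty$, and $0\le\mu(p)\le L_\mu(1+p)$ for some $L_\mu>0$.
\item[(A2)] \textbf{Drifts.} For some $L>0$,
\[
|\bcap(k,p,c,\theta)|+|\bpol(k,p,c,\theta)|\le L(1+k+p+c).
\]
On each compact subset of $\mathcal S_P$, the drifts are Lipschitz in $(k,p)$ uniformly in the action. More generally, the Lipschitz constant may depend on the action, provided that it is a.s.\ locally integrable in time along each admissible control.
\item[(A3)] \textbf{Positivity.} Under any admissible control, the jump-free system started in $\mathcal S_P$, at time zero or at a stopping time, a.s.\ does not reach the boundary of $\mathcal S_P$ in finite time.
\item[(A4)] \textbf{Subcriticality.} We have $\bar a_1<b$.
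\end{enumerate}
\end{assumptions}

Given a measurable running utility $U$, the payoff and the value of the model with scale $\eta$ are
\[
J_H^\eta(k,p,y;\alpha):=\E\int_0^\infty e^{-\rho t}U(K_t,P_t,\alpha_t)\,dt,
\qquad
V_H^\eta(k,p,y):=\sup_{\alpha\text{ admissible}}J_H^\eta(k,p,y;\alpha).
\]
We write $V_P(k,p)$ for the value of the Poisson model.

\begin{assumptions}[Control problem]\label{ass:ctrl}
Fix an initial point $(k,p)\in\mathcal S_P$, a number $\eta_0>0$ with $\delta:=b-\eta_0\bar a_1>0$, and a constant $c_y$. For $\eta\in(0,\eta_0]$, the system starts from $(k,p,y_\eta)$, where $0\le y_\eta\le c_y\eta$.
\begin{enumerate}
\item[(B1)] \textbf{Poisson solution.} For constants $\psi>0$, $\varepsilon\in(0,1)$, $x$ and $\beta\ne-1$, the function $V_P$ coincides on $\mathcal S_P$ with
\[
v(k,p):=Ak^q-\frac{x}{1+\beta}\,p^{1+\beta},
\qquad A:=\frac{\psi^{-\varepsilon}}{1-\varepsilon},\quad q:=1-\varepsilon.
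\]
It solves $\rho v=\sup_{u\in\mathfrak a}\{U(\cdot,u)+\mathcal L_P^uv\}$, and a Borel map $\widehat\alpha:\mathcal S_P\to\mathfrak a$ attains the supremum.
\item[(B2)] \textbf{Verification conditions.} For every $\eta\in(0,\eta_0]$ and every admissible control,
\[
\E\int_0^\infty e^{-\rho t}|U(K_t,P_t,\alpha_t)|\,dt<\infty,
\qquad
\lim_{T\to\infty}e^{-\rho T}\,\E|v(K_T,P_T)|=0.
\]
For each $T<\infty$, the variables $e^{-\rho\tau}v(K_\tau,P_\tau)$, indexed by the stopping times $\tau\le T$, are uniformly integrable.
\item[(B3)] \textbf{Poisson feedback.} For every $\eta\in(0,\eta_0]$, there is an admissible control $\alpha^\eta$ whose state satisfies $\alpha^\eta_t=\widehat\alpha(K_t,P_t)$ for a.e.\ $t$, almost surely. Under this control,
\[
\E\int_0^\infty e^{-\rho t}G(K_t,P_t)\,dt\le B,
\qquad G(k,p):=1+k^{2q}+\mu(p)^2,
\]
where $B<\infty$ does not depend on $\eta$.
\end{enumerate}
\end{assumptions}

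\begin{theorem}[cf.\ {\cite[Theorems~4.3 and~5.10]{SRG}}]\label{thm:main}
Let Assumptions~\ref{ass:dyn} hold.
\begin{enumerate}
\item \textbf{Hawkes model.} For every initial state in $\mathcal S_H$ and every admissible control, the system \eqref{eq:system}--\eqref{eq:thinning} with $\eta=1$ has a pathwise unique strong solution on $[0,\infty)$. The measure $N$ is a.s.\ finite on bounded time intervals, and its compensator is $(\mu(P_t)+Y_{t-})\,\nu(d\zeta)\,dt$.
\item \textbf{Poisson model.} The same holds for $\eta=y=0$, with compensator $\mu(P_t)\,\nu(d\zeta)\,dt$.
\item \textbf{Approximation.} If Assumptions~\ref{ass:ctrl} also hold, then for every $\eta\in(0,\eta_0]$,
\begin{equation}\label{eq:main}
0\le V_P(k,p)-V_H^\eta(k,p,y_\eta)\le\frac{\psi^{-\varepsilon}}{1-\varepsilon}\,A_*\eta,
\end{equation}
where
\[
A_*:=\frac{c_y^2}{2}+c_0B,
\qquad
c_0:=\frac{1+\bar a_1^2+\eta_0^2\bar a_2^2/4}{4\delta}+\frac{\bar a_2}{4}.
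\]
In particular, $V_H^\eta(k,p,y_\eta)\to V_P(k,p)$ as $\eta\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of hypotheses]
The approximation statement of \cite[Theorem~4.3]{SRG} is made precise in \cite[Theorem~5.10]{SRG}. Assumptions~\ref{ass:ctrl} are the hypotheses of the latter, except that the moment bounds are imposed there on every admissible control. In the notation of that paper, (B3) holds with $B=B_q+B_\mu$.

Assumptions~\ref{ass:dyn} are \cite[Assumptions~4.2]{SRG} without the Lipschitz conditions on $\mu$ and $\omega$. On three points we spell out the form in which they are used there. The measure $\nu$ is a probability, as in \cite[Section~3]{SRG}. Positivity applies again after each disaster. Finally, the Lipschitz constants of the drifts may not grow arbitrarily with consumption; in the proof of \cite[Proposition~5.1]{SRG} they depend only on the compact set of states. Without such a restriction uniqueness would fail. For example, take
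\[
\bcap=2\min\{|k-1|^{1/2},\,c^3|k-1|\},\qquad \bpol=\mu=y=0,\qquad \alpha_t=\bigl(t^{-1/3}\mathbf 1_{(0,1]}(t),0\bigr).
\]
Then both $K_t=1$ and $K_t=1+(t\wedge1)^2$ solve the capital equation.
\end{remark}

\section{Hawkes--Poisson approximation}

We prove the first two parts of Theorem~\ref{thm:main} together, and then compare the value functions.

\subsection{Well-posedness of the two models}

Fix an admissible control and set
\[
\mathcal E_t:=e^{\sigma W_t-\sigma^2t/2},
\qquad Q_t:=P_t/\mathcal E_t,
\qquad g_t:=L(1+\mathcal E_t^{-1})(1+\mathcal E_t+C_t).
\]
The process $g$ is a.s.\ locally integrable in time, and it is determined by $W$ and the control.

\begin{lemma}[Motion between disasters]\label{lem:flow}
Started in $\mathcal S_P$ at a stopping time $S$, the jump-free system has a unique solution on $[S,\infty)$. Along this solution,
\[
\Phi_t:=(1+K_t+Q_t)\exp\Bigl(-\int_0^tg_s\,ds\Bigr)
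\]
is nonincreasing.
\end{lemma}

\begin{proof}
By the product rule, the jump-free system is equivalent to
\[
K_t'=\bcap(K_t,\mathcal E_tQ_t,\alpha_t),
\qquad
Q_t'=\mathcal E_t^{-1}\,\bpol(K_t,\mathcal E_tQ_t,\alpha_t).
\]
By (A2), Carath\'eodory's theorem applies on almost every path. It gives a unique maximal solution, which is adapted and satisfies
\[
|K_t'|+|Q_t'|\le L(1+\mathcal E_t^{-1})(1+K_t+\mathcal E_tQ_t+C_t)\le g_t(1+K_t+Q_t).
\]
Hence $\Phi'\le0$ almost everywhere. If the lifetime were finite, then $K+Q$ would be bounded up to that time, so $K'$ and $Q'$ would be integrable. Thus $(K,P)$ would have a finite limit, which by maximality would lie on the boundary of $\mathcal S_P$. This is excluded by (A3).
\end{proof}

A disaster cannot raise $K$ and leaves $Q$ unchanged, so it cannot raise $\Phi$ either. This bounds the baseline rate, however many disasters occur.

\begin{proposition}[Existence, uniqueness and nonexplosion]\label{prop:wp}
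Assume (A1)--(A3), and let $\eta\ge0$ satisfy $\eta\bar a_1<b$. For every initial state and every admissible control, the system \eqref{eq:system}--\eqref{eq:thinning} has a pathwise unique strong solution on $[0,\infty)$, and $N_t<\infty$ a.s.\ for every $t$.
\end{proposition}

\begin{proof}
There are two steps.
\begin{enumerate}
\item \textit{Construction and uniqueness.} Almost surely, the atoms of $M$ have distinct times, and every box $[0,T]\times\Z\times[0,r]$ contains finitely many of them. Put $T_0=0$, and suppose that $X$ has been built up to a stopping time $T_n$. On $\{T_n<\infty\}$, continue $(K,P)$ by Lemma~\ref{lem:flow} and let $Y$ decay at rate $b$. The rate $\lambda$ of this continuation is predictable and has locally bounded paths. Hence the atoms $(t,\zeta,r)$ with $t>T_n$ and $r\le\lambda_t$ define an adapted counting process that is finite at all times. Let $T_{n+1}$ be its first jump time, with $T_{n+1}=\infty$ if there is no jump or if $T_n=\infty$. If $T_{n+1}$ is finite and the atom has mark $\zeta$, multiply $K$ by $\omega(K_{T_{n+1}-},P_{T_{n+1}},\zeta)$ and add $\eta a(\zeta)$ to $Y$. The new state lies in $\mathcal S_H$.

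This defines an adapted solution on $[0,T_\infty)$, where $T_\infty:=\lim_nT_n$. Any strong solution has a locally bounded rate, and so has finitely many disasters on bounded intervals. By induction on $n$ and the uniqueness in Lemma~\ref{lem:flow}, it agrees with ours up to each $T_n$.

\item \textit{Counting the disasters.} Since $\Phi$ is nonincreasing on $[0,T_\infty)$, on that interval we have
\[
\mu(P_t)\le m_t:=L_\mu\Bigl(1+(1+k+p)\,\mathcal E_t\,e^{\int_0^tg_s\,ds}\Bigr).
\]
The process $m\ge L_\mu$ is adapted and continuous on all of $[0,\infty)$. The stopping times $S_j:=\inf\{t:\int_0^tm_s\,ds\ge j\}$ are therefore finite and tend to infinity. Let $\tau:=T_n\wedge S_j$. The equation for $Y$ and the inequality $Y_\tau\ge0$ give
\[
b\int_0^\tau Y_t\,dt\le y+\eta\int_{(0,\tau]\times\Z}a(\zeta)\,N(dt,d\zeta).
\]
By the compensation formula, the last integral has mean $\bar a_1\E N_\tau$, and
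\[
\E N_\tau=\E\int_0^\tau\bigl(\mu(P_t)+Y_t\bigr)dt\le j+\frac yb+\frac{\eta\bar a_1}{b}\,\E N_\tau.
\]
Because $N_\tau\le n$, we may rearrange this to obtain
\[
n\,\mathbb P(T_\infty\le S_j)\le\E N_\tau\le\frac{bj+y}{b-\eta\bar a_1}.
\]
Letting $n\to\infty$ and then $j\to\infty$ shows that $T_\infty=\infty$ almost surely.\qedhere
\end{enumerate}
\end{proof}

The cases $\eta=1$ and $\eta=y=0$, together with the compensation formula, prove parts 1 and~2 of Theorem~\ref{thm:main}. The proposition also provides the state process for every $\eta\in(0,\eta_0]$.

\subsection{Small-excitation approximation of the value function}

Let Assumptions~\ref{ass:ctrl} hold, and fix $\eta\in(0,\eta_0]$. We regard $v$ as a function on $\mathcal S_H$ that does not depend on $y$, and we define
\[
\mathcal H^u\varphi:=U(\cdot,u)+\mathcal L_\eta^u\varphi-\rho\varphi,
\qquad
w:=v-\frac{A}{2\eta}\,y^2.
\]
The additional disasters destroy value at a rate that is linear in $y$. The decay of the excitation raises $w$ at a rate that is quadratic in $y$. The next lemma balances these two effects.

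\begin{lemma}[A supersolution and an approximate subsolution]\label{lem:sub}
At every point of $\mathcal S_H$,
\[
\mathcal H^uv\le0\quad\text{for all }u\in\mathfrak a,
\qquad\text{and}\qquad
\mathcal H^{\widehat\alpha}w\ge-A\eta\,c_0G.
\]
\end{lemma}

\begin{proof}
By the definitions of the generators and of $v$,
\[
\mathcal H^uv=\bigl[U(\cdot,u)+\mathcal L_P^uv-\rho v\bigr]-Ayk^q\int_\Z\bigl(1-\omega(k,p,\zeta)^q\bigr)\,\nu(d\zeta).
\]
The integral lies in $[0,1]$. By (B1), the bracket is nonpositive and vanishes at $u=\widehat\alpha(k,p)$. This proves the first inequality, and it also gives
\begin{equation}\label{eq:residual}
\mathcal H^{\widehat\alpha}v\ge-Ayk^q.
\end{equation}
Now put $z:=y/\eta$, so that $w=v-A\eta z^2/2$ and a disaster adds $a(\zeta)$ to $z$. Write $\mu=\mu(p)$ and $\ell:=k^q+\bar a_1\mu+\eta_0\bar a_2/2$. From \eqref{eq:residual},
\begin{align*}
-\frac{\mathcal H^{\widehat\alpha}w}{A\eta}
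&\le zk^q-bz^2+(\mu+\eta z)\Bigl(\bar a_1z+\frac{\bar a_2}{2}\Bigr)-\frac{\rho z^2}{2}\\
&\le-\delta z^2+\ell z+\frac{\bar a_2\mu}{2}
\;\le\;\frac{\ell^2}{4\delta}+\frac{\bar a_2\mu}{2}.
\end{align*}
The last expression is at most $c_0G$, because $\ell^2\le(1+\bar a_1^2+\eta_0^2\bar a_2^2/4)\,G$ and $2\mu\le G$.
\end{proof}

The excitation does not appear in either bound, so it only remains to integrate them along the state process.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
For an admissible control $\alpha$, set
\[
\Gamma_t:=\int_0^te^{-\rho s}U(K_s,P_s,\alpha_s)\,ds+e^{-\rho t}v(K_t,P_t).
\]
For any stopping times $\tau_n\uparrow\infty$, condition (B2) and dominated convergence give
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\lim_{n\to\infty}\E\,\Gamma_{T\wedge\tau_n}=\lim_{T\to\infty}\E\,\Gamma_T=J_H^\eta(k,p,y_\eta;\alpha).
\end{equation}
The absolute jumps of $v$ and of $w$ have $\nu$-integral at most $A(k^q+\bar a_1y+\eta\bar a_2/2)$. Hence the processes $R^v$ and $R^w$ of \eqref{eq:ito} are local martingales. Lemma~\ref{lem:sub} and the inequality $v\ge w$ yield
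\begin{align}
\Gamma_t&\le v(k,p)+R^v_t&&\text{under any admissible }\alpha,\notag\\
\Gamma_t&\ge w(k,p,y_\eta)+R^w_t-A\eta\,c_0\int_0^te^{-\rho s}G(K_s,P_s)\,ds&&\text{under }\alpha^\eta.\label{eq:lower}
\end{align}
In each line, take expectations at time $T\wedge\tau_n$, where $(\tau_n)$ localizes the local martingale in that line. By \eqref{eq:limit} and (B3),
\[
v(k,p)-\frac{Ay_\eta^2}{2\eta}-A\eta\,c_0B
\;\le\;J_H^\eta(k,p,y_\eta;\alpha^\eta)
\;\le\;V_H^\eta(k,p,y_\eta)
\;\le\;v(k,p).
\]
Since $y_\eta\le c_y\eta$ and $v=V_P$, this is \eqref{eq:main}.
\end{proof}

\begin{remark}[The constant]
In \cite[Theorem~5.10]{SRG}, the role of $A_*$ is played by a constant $A'$ such that $\E\int_0^\infty e^{-\rho t}Y_t(1+K_t^q+P_t^q)\,dt\le A'\eta$ for all admissible controls. Every such constant is also valid in \eqref{eq:main}. Indeed, using $v$ and \eqref{eq:residual} in place of $w$ in \eqref{eq:lower} gives
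\[
V_P(k,p)-V_H^\eta(k,p,y_\eta)\le A\,\E\int_0^\infty e^{-\rho t}Y_tK_t^q\,dt\le AA'\eta,
\]
where the expectation is taken under the control $\alpha^\eta$.
\end{remark}

Under Assumptions~\ref{ass:dyn} and~\ref{ass:ctrl}, self-excitation therefore cannot raise the value, and a planner who ignores it and follows the Poisson feedback falls short of the Hawkes optimum by at most $AA_*\eta$.

\begin{thebibliography}{99}

\bibitem{BM}
P.~Br\'emaud and L.~Massouli\'e.
Stability of nonlinear Hawkes processes.
\emph{Ann. Probab.}, 24(3):1563--1588, 1996.

\bibitem{CGMT}
M.~Costa, C.~Graham, L.~Marsalle, and V.~C. Tran.
Renewal in Hawkes processes with self-excitation and inhibition.
arXiv:1801.04645, 2018.

\bibitem{Doss}
H.~Doss.
Liens entre \'equations diff\'erentielles stochastiques et ordinaires.
\emph{Ann. Inst. H. Poincar\'e Sect. B}, 13(2):99--125, 1977.

\bibitem{FHS}
J.-P. Fouque, R.~Hu, and R.~Sircar.
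Sub- and super-solution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor market.
arXiv:2106.11510, 2021.

\bibitem{Hale}
J.~K. Hale.
\emph{Ordinary Differential Equations}.
Krieger, second edition, 1980.

\bibitem{IW}
N.~Ikeda and S.~Watanabe.
\emph{Stochastic Differential Equations and Diffusion Processes}.
North-Holland, second edition, 1989.

\bibitem{Kushner}
H.~J. Kushner.
\emph{Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory}.
MIT Press, 1984.

\bibitem{LWX}
J.~Li, C.~Wang, and F.~Xi.
Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions.
arXiv:2612.34616, 2026.

\bibitem{MPP}
M.~Morariu-Patrichi and M.~S. Pakkanen.
Hybrid marked point processes: characterisation, existence and uniqueness.
arXiv:1707.06970, 2017.

\bibitem{SRG25}
D.~Sakhanda and J.~H. Ricalde-Guerrero.
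Infinite-horizon optimal control of jump-diffusion models for pollution-dependent disasters.
Preprint, 2025.

\bibitem{SRG}
D.~Sakhanda and J.~H. Ricalde-Guerrero.
Stochastic optimal control of Hawkes jump-diffusion systems.
arXiv preprint, August 2026.

\bibitem{Sussmann}
H.~J. Sussmann.
On the gap between deterministic and stochastic ordinary differential equations.
\emph{Ann. Probab.}, 6(1):19--41, 1978.

\end{thebibliography}

\end{document}
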